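\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Ycal}{\mathcal{Y}}
\newcommand{\Xbb}{\mathbb{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pbb}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\EXP}{\mathrm{EXP3}}

\title{A Short Proof of Optimistically Universal Learning\\ for Contextual Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

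\begin{abstract}
We study contextual bandits whose rewards are bounded and time-invariant but otherwise arbitrary. A theorem of Blanchard, Hanneke and Jaillet identifies the context processes under which all such problems can be learned, and provides a single \emph{optimistically universal} rule that succeeds under each of these processes. We give a short proof of the whole theorem, for finite, countably infinite and uncountable action spaces. In the central case of finitely many actions, the learner must decide when a repeated context should stop sharing a bandit algorithm with other contexts. We make this decision with one inequality, in which the squared error of a reward model is estimated from pairs of rewards at the same context. Apart from elementary probability, the proof uses only the expected regret bound of $\EXP$.
\end{abstract}

\section{Introduction}

A contextual bandit is a repeated decision problem with side information. In each round a learner is shown a context $x\in\Xcal$, such as a patient's file, and picks an action $a\in\Acal$, such as a treatment. It then collects a random reward whose law depends on both, and sees nothing of what the other actions would have earned.

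\subsection{Universal consistency and optimistically universal learning}

A learner is \emph{universally consistent} if, whatever the reward mechanism, its long-run average reward is at least that of every measurable policy. In supervised learning, guarantees of this kind go back to Stone \cite{stone}, who treated i.i.d.\ data. Hanneke \cite{hanneke21} asked which data processes allow such a guarantee, and whether one \emph{optimistically universal} rule can serve all of them. He introduced the classes of processes $\Ccal_1\subset\Ccal_2$ recalled below. For online learning with full feedback and bounded loss, the answer is $\Ccal_2$ when responses are noiseless \cite{blanchard22,bc22}. Noisy responses were treated in \cite{hanneke22,bj23}.

\subsection{Universal learning with partial feedback}

Yang and Zhu \cite{yz02} proved consistency for bandits whose mean rewards are continuous in a Euclidean context. Blanchard, Hanneke and Jaillet \cite{bhj} dispensed with all regularity. They showed that the learnable processes are $\Ccal_2$ for finite $\Acal$ and $\Ccal_1$ for countably infinite $\Acal$, that there are none for uncountable $\Acal$, and that an optimistically universal rule always exists. Their later work \cite{bhjadv} shows that such a rule need not exist when the reward mechanism varies in time, so any proof must use time-invariance. We know of no earlier proof other than that of \cite{bhj}.

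\subsection{Summary of the present work}

We reprove this theorem without additional assumptions. Most of the simplification is in the finite case. There the rule of \cite{bhj} sorts rounds into infinitely many categories according to the multiplicity of the context, and gives each category its own schedule of periods. In each period it estimates the rewards of two competing strategies. It chooses between them with a penalty, and freezes some choices for long enough to absorb earlier mistakes. Our rule uses one schedule, one statistic and one threshold, and it never compares the rewards of strategies. Its analysis is a finite-horizon bound valid for every sequence of contexts (Proposition~\ref{prop:period}).

The supporting arguments are shortened as well. The two facts we need about $\Ccal_1$ and $\Ccal_2$ follow from the same truncation inequality, and both necessity results follow from one lemma. We need no high-probability bandit algorithm and no algorithm for infinitely many experts. The separate theorems of \cite{bhj} on continuous and on unbounded rewards are not considered here.

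\subsection{Overview of algorithmic techniques}

We attach a \emph{label} to each round and run one copy of $\EXP$ per label. The regret over $T$ rounds is $o(T)$ provided that there are $o(T)$ labels and that rounds with the same label share a nearly optimal action. The $n$-th visit to a context $x$ receives one of two labels. The \emph{pooled} label consists of $n$ and the cell of $x$ in a finite partition. The \emph{personal} label is $x$ itself.

Under a $\Ccal_2$ process, the mean reward $\bar r$ is well fitted by a function $g$ that is constant on cells, as long as each distinct context is counted only once. Pooling many visits multiplies the error of this fit, and the error decays at an unknown rate. The difficulty is therefore to decide how many visits to pool. But this question arises only at repeated contexts, and at those the error can be measured. If $r,r'$ are independent rewards for the same pair $(a,x)$, then
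\begin{equation}\label{eq:pair}
\E\big[(g(a,x)-r)(g(a,x)-r')\big]=(g(a,x)-\bar r(a,x))^2 .
\end{equation}
The unknown noise variance does not appear. By spending two visits on a vanishing fraction of the contexts, we obtain an upper confidence bound $U_t$ on the total squared error of the best fit. We pool an $n$-th visit exactly when $(n-1)^4U_t\le T$. The pooled $n$-th visits then have approximation error $O(T/n^2)$, which is summable in $n$. Since $U_t=o(T)$, only very frequent contexts receive personal labels, and there are few of those.

Several ideas are borrowed. From \cite{bhj} we take the split between generalization and personalization with an adaptive cap on duplicates, the exploration of randomly chosen contexts, and the constructions behind the negative results. One copy of $\EXP$ per label appears in \cite[Section~4.1]{bcb}, and one bandit algorithm per cell in \cite{rz10}. Using replicates to separate lack of fit from noise is classical \cite{fisher}, and \eqref{eq:pair} is the double-sampling device of \cite{baird}. Foster, Krishnamurthy and Luo \cite{fkl} used a square-loss test to decide when to abandon a model in linear contextual bandits with i.i.d.\ contexts. What is new here is the threshold rule and its analysis.

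\subsection{Outline of the paper}

Section~\ref{sec:prelim} states the theorem and Section~\ref{sec:base} collects the tools. Sections~\ref{sec:finite}, \ref{sec:countable} and~\ref{sec:uncountable} prove its three cases.

\section{Preliminaries and main result}\label{sec:prelim}

\subsection{Formal setup and problem formulation}

We use the model of \cite{bhj}. The context space $\Xcal$ and the action space $\Acal$ are separable and metrizable, and carry their Borel $\sigma$-algebras. The contexts form a stochastic process $\Xbb=(X_t)_{t\ge1}$. A \emph{reward mechanism} is a probability kernel $P_{r\mid a,x}$ from $\Acal\times\Xcal$ to $[0,1]$, with mean $\bar r(a,x)$. We write $r_t(a)$ for the reward that action $a$ would earn at time $t$. Given $\Xbb$, rewards at different times are independent and $r_t(a)$ has law $P_{r\mid a,X_t}$.

A \emph{learning rule} chooses its action $\hat a_t$ as a measurable function of $X_1,\dots,X_t$, of the rewards received before time $t$, and of a random seed that is independent of contexts and rewards.

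\begin{definition}[Universal consistency]
A rule is \emph{universally consistent} under $\Xbb$ if, for every reward mechanism and every measurable policy $\pi:\Xcal\to\Acal$,
\[
\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\big(r_t(\pi(X_t))-r_t(\hat a_t)\big)\le0\quad\text{a.s.}
\]
The processes under which some rule has this property form the class $\Ccal$. A rule that has it under every $\Xbb\in\Ccal$ is \emph{optimistically universal}.
\end{definition}

\subsection{Two classes of stochastic processes}

For measurable $A\subset\Xcal$, let $V_T(A)=|\{t\le T:X_t\in A\}|$. Let $S_T=\{X_1,\dots,X_T\}$ be the set of distinct contexts seen by time $T$. We measure $A$ with and without multiplicity:
\[
\mu(A)=\E\Big[\limsup_{T\to\infty}\frac{V_T(A)}T\Big],\qquad
\nu(A)=\E\Big[\limsup_{T\to\infty}\frac{|A\cap S_T|}T\Big].
\]
Both set functions are monotone and finitely subadditive. We call $\lambda\in\{\mu,\nu\}$ \emph{continuous} if $\lambda(A_k)\to0$ whenever $A_k\downarrow\emptyset$.

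\begin{definition}[\cite{hanneke21}]
We write $\Xbb\in\Ccal_1$ if $\mu$ is continuous. We write $\Xbb\in\Ccal_2$ if, for each countable family of disjoint measurable sets, the number of its members that meet $S_T$ is $o(T)$ almost surely.
\end{definition}

\subsection{Main result}

\begin{theorem}[{\cite[Theorem~2.9]{bhj}}]\label{thm:main}
For bounded, unrestricted rewards:
\begin{itemize}
\item $\Ccal=\Ccal_2$ when $2\le|\Acal|<\infty$;
\item $\Ccal=\Ccal_1$ when $\Acal$ is countably infinite;
\item $\Ccal=\emptyset$ when $\Acal$ is uncountable.
\end{itemize}
An optimistically universal learning rule exists in each case.
\end{theorem}

\section{Base ingredients for the proofs and algorithms}\label{sec:base}

Until Section~\ref{sec:uncountable}, the action space is finite or countably infinite.

\subsection{Approximation by step functions}

Fix a countable base $O_1,O_2,\dots$ of $\Xcal$, and let $\Pcal_k$ be the partition generated by $O_1,\dots,O_k$. It has at most $2^k$ cells and is refined by $\Pcal_{k+1}$. The cells of these partitions generate the Borel $\sigma$-algebra, and two distinct points lie in different cells of $\Pcal_k$ for all large $k$. A \emph{step function} is a function that is constant on the cells of some $\Pcal_k$.

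We use the following truncation twice. If $Y_1,Y_2,\dots$ are random variables in $[0,1]$ and $k\ge1$, then by monotone convergence
\begin{equation}\label{eq:trunc}
\E\Big[\limsup_{T\to\infty}Y_T\Big]\le\frac1k+\E\Big[\max_{k\le T\le m}Y_T\Big]\qquad\text{for all large enough }m.
\end{equation}

The first lemma is one implication of \cite[Proposition~3.2]{bhj}. As in that paper, we cut a decreasing sequence of sets into layers and subdivide each layer.

\begin{lemma}\label{lem:nu}
If $\Xbb\in\Ccal_2$, then $\nu$ is continuous.
\end{lemma}

\begin{proof}
Let $A_k\downarrow\emptyset$. Choose $m_k$ so that \eqref{eq:trunc} holds with $m=m_k$ and $Y_T=|A_k\cap S_T|/T$. Then choose $\ell_1<\ell_2<\cdots$ so that, with probability at least $1-1/k$, no cell of $\Pcal_{\ell_k}$ contains two points of $S_{m_k}$. The sets
\[
C\cap(A_j\setminus A_{j+1}),\qquad j\ge1,\ C\in\Pcal_{\ell_j},
\]
form a countable disjoint family. Let $W_T\le T$ be the number of them that meet $S_T$. Those with $j\ge k$ cover $A_k$, and each of these lies inside a cell of $\Pcal_{\ell_k}$. So with probability at least $1-1/k$ we have $|A_k\cap S_T|\le W_T$ for all $T\le m_k$. Hence
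\[
\nu(A_k)\le\frac2k+\E\Big[\sup_{T\ge k}\frac{W_T}T\Big].
\]
Since $W_T=o(T)$ almost surely, the right side tends to $0$ by bounded convergence.
\end{proof}

The second lemma is a form of the density result \cite[Lemma~24]{hanneke21}.

\begin{lemma}\label{lem:dense}
Suppose that $\lambda\in\{\mu,\nu\}$ is continuous. Let $h$ be a measurable map from $\Xcal$ to a countable set $\Ycal$, and let $\epsilon>0$. Then some step function $g:\Xcal\to\Ycal$ has $\lambda(\{g\ne h\})\le\epsilon$.
\end{lemma}

\begin{proof}
Call a measurable set $A$ \emph{approximable} if $\lambda(A\triangle A')$ can be made arbitrarily small with $A'$ a union of cells of some $\Pcal_k$. By subadditivity, the approximable sets form an algebra. If $A_j\uparrow A$ and each $A_j$ is approximable, then so is $A$, because $\lambda(A\setminus A_j)\to0$. Thus every Borel set is approximable.

By continuity, pick $y_1,\dots,y_m$ with $\lambda(\{h\notin\{y_1,\dots,y_m\}\})\le\epsilon/2$. Approximate each set $\{h=y_j\}$ within $\epsilon/(2m)$ by a set $A_j'$ as above. Let $g(x)=y_j$ for the least $j$ with $x\in A_j'$, and $g(x)=y_1$ if there is none. Then $g=h$ outside the $m+1$ exceptional sets.
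\end{proof}

\subsection{A necessary condition for learning}

The next lemma merges the lower-bound arguments of \cite[Theorem~37]{hanneke21} and \cite[Theorem~5.1]{bhj}.

\begin{lemma}\label{lem:hidden}
Let $\Xbb\in\Ccal$. Let $B_1,B_2,\dots$ be disjoint measurable sets, and let $m_1,m_2,\dots$ be positive integers with $2m_i\le|\Acal|$. Then
\[
W_T:=\sum_{i\ge1}\min\{m_i,V_T(B_i)\}=o(T)\quad\text{a.s.}
\]
\end{lemma}

\begin{proof}
Take a rule that is universally consistent under $\Xbb$. For each $i$, draw $b_i$ uniformly from a fixed set of $2m_i$ actions, independently of everything else. Let action $a$ earn $\ind[a=b_i]$ on $B_i$, and $0$ outside $\bigcup_iB_i$. Let $M_T$ count the times $t\le T$ at which $X_t$ lies in some $B_i$ and $\hat a_t\ne b_i$. For each value of $(b_i)_{i\ge1}$, this is the regret against a measurable policy, so $M_T/T\to0$ almost surely. By Fubini's theorem and bounded convergence, $\E[M_T\mid\Xbb]=o(T)$ almost surely.

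Now fix $i$, and condition on $\Xbb$, the seed and $(b_j)_{j\ne i}$. Consider the run of the rule in which all rewards on $B_i$ are replaced by $0$. This run does not depend on $b_i$, and it tries at most $m_i$ actions in its first $m_i$ visits to $B_i$. With probability at least $1/2$, none of them is $b_i$. In that case the true run agrees with it through these visits and misses $b_i$ at each of them. Summing over $i$ gives $\E[M_T\mid\Xbb]\ge W_T/2$.
\end{proof}

\subsection{Bandit algorithms with labels}

We use the algorithm $\EXP$ of \cite{acfs} through the following bound.

\begin{theorem}[{\cite[Theorem~3.1]{bcb}}]\label{thm:exp3}
Run $\EXP$ on $K\ge2$ actions, with learning rate $\sqrt{\ln K/(tK)}$ at its $t$-th step. For every fixed sequence of reward vectors $r_t\in[0,1]^K$, every action $b$ and every $n\ge1$,
\[
\E\sum_{t=1}^n\big(r_t(b)-r_t(\hat a_t)\big)\le2\sqrt{nK\ln K}.
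\]
\end{theorem}

Let the horizon $T$ be a power of $4$. In \emph{labeled $\EXP$}, each round comes with a label and is played by a copy of $\EXP$ reserved for that label. A copy that has played $\sqrt T$ rounds is replaced by a fresh one. All copies use the same $K\ge2$ actions and independent randomness. We measure performance by the gaps
\[
\Delta(a,x)=\sup_{b\in\Acal}\bar r(b,x)-\bar r(a,x)\in[0,1].
\]

\begin{lemma}\label{lem:label}
Fix contexts $x_1,\dots,x_T$ and a set $I$ of rounds carrying non-random labels, of which at most $L$ are distinct. For $t\in I$, fix one of the $K$ actions, $b_t$, depending only on the label of $t$. If labeled $\EXP$ plays the rounds of $I$, then with probability at least $1-T^{-1/4}$,
\[
\sum_{t\in I}\Delta(\hat a_t,x_t)\le\sum_{t\in I}\Delta(b_t,x_t)+2\sqrt{(L+\sqrt T)\,TK\ln K}+T^{7/8}.
\]
\end{lemma}

\begin{proof}
At most $L+\sqrt T$ copies are used. Copy $j$ plays a non-random set of $n_j\le\sqrt T$ rounds, and $\sum_jn_j\le T$. Apply Theorem~\ref{thm:exp3} to each copy given the reward vectors, and average over these vectors. The mean of the left side is then at most $\sum_{t\in I}\Delta(b_t,x_t)+2\sum_j\sqrt{n_jK\ln K}$. By Cauchy--Schwarz, this is at most the first two terms on the right. The copies contribute independently, so the variance is at most $\sum_jn_j^2\le T^{3/2}$. Chebyshev's inequality concludes.
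\end{proof}

Our rules restart on consecutive \emph{periods} of lengths $4,4^2,4^3,\dots$. Period $i$ ends before time $2\cdot4^i$. Let $R_i$ be the sum of $\Delta(\hat a_t,X_t)$ over period $i$.

\begin{lemma}\label{lem:periods}
If $R_i=o(4^i)$ almost surely for every reward mechanism, then the rule is universally consistent under $\Xbb$.
\end{lemma}

\begin{proof}
A time $T$ in period $i$ satisfies $T\ge4^{i-1}$. Since gaps are nonnegative, $\sum_{t\le T}\Delta(\hat a_t,X_t)\le R_1+\dots+R_i=o(T)$. Given $\Xbb$, the seed and all earlier reward vectors, $r_t(\pi(X_t))-r_t(\hat a_t)$ has mean at most $\Delta(\hat a_t,X_t)$. The claim follows from the strong law for bounded martingale differences.
\end{proof}

\section{Finite action space}\label{sec:finite}

Let $K=|\Acal|$ with $2\le K<\infty$. Lemma~\ref{lem:hidden} with all $m_i=1$ says exactly that $\Ccal\subset\Ccal_2$. It remains to build one rule that is universally consistent under every $\Ccal_2$ process.

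We first describe a single period, with its rounds renumbered $1,\dots,T$ and its contexts written $x_1,\dots,x_T$. The rule is given a finite measurable partition $\Pcal$ of $\Xcal$ and a finite nonempty set $\Gcal$ of \emph{models}. A model is a function $g:\Acal\times\Xcal\to[0,1]$ such that each $g(a,\cdot)$ is constant on the cells of $\Pcal$. Its error at $x$ is
\[
e_x(g)=\frac1K\sum_{a\in\Acal}\big(g(a,x)-\bar r(a,x)\big)^2 .
\]
Let $\pi_g(x)$ maximize $g(\cdot,x)$, with ties broken in a fixed order. This policy is constant on cells, and
\begin{equation}\label{eq:greedy}
\Delta(\pi_g(x),x)\le2\max_a|g(a,x)-\bar r(a,x)|\le2\sqrt{Ke_x(g)} .
\end{equation}

Let $N_t=|\{s\le t:x_s=x_t\}|$, and let $D_t$ be the set of contexts that occur at least twice among $x_1,\dots,x_t$. When a context $x$ first appears, we \emph{mark} it with probability $T^{-1/4}$ and draw a uniform action $a_x$, all independently. If $x$ is marked, we play $a_x$ on its first two visits and call the rewards $y_x$ and $y_x'$. For $x\in D_T$, put
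\[
Z_x(g)=\begin{cases}
T^{1/4}\,\big(g(a_x,x)-y_x\big)\big(g(a_x,x)-y_x'\big)&\text{if $x$ is marked},\\
0&\text{otherwise}.
\end{cases}
\]
The statistic that drives Algorithm~\ref{alg} is
\[
U_t=2T^{3/4}+\min_{g\in\Gcal}\sum_{x\in D_t}Z_x(g).
\]
It is available when needed: if $t$ is not a test round, then every marked context of $D_t$ had both of its test rounds before $t$.

\begin{algorithm}[ht]
\caption{One period of the rule for finite action spaces}\label{alg}
\DontPrintSemicolon
\KwIn{length $T$, partition $\Pcal$, models $\Gcal$}
\For{$t=1,\dots,T$}{
Observe $x_t$. If $N_t=1$, draw its mark and its action $a_{x_t}$.\;
\uIf{$x_t$ is marked and $N_t\le2$}{\emph{Test round:} play $a_{x_t}$.\;}
\uElseIf{$(N_t-1)^4\,U_t\le T$}{\emph{Pooled round:} call labeled $\EXP$ with label (cell of $x_t$, $N_t$).\;}
\Else{\emph{Personal round:} call labeled $\EXP$ with label $x_t$.\;}
}
\end{algorithm}

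\begin{proposition}\label{prop:period}
Let $T$ be a power of $4$ with $|\Pcal|,|\Gcal|\le T^{1/8}$. Fix any contexts $x_1,\dots,x_T$, let $S=\{x_1,\dots,x_T\}$, and set
\[
\delta=3T^{-1/4}+\frac1T\min_{g\in\Gcal}\sum_{x\in S}e_x(g).
\]
With probability at least $1-4T^{-1/8}$, Algorithm~\ref{alg} satisfies
\[
\sum_{t=1}^T\Delta(\hat a_t,x_t)\le9K\delta^{1/8}\,T .
\]
\end{proposition}

\begin{proof}
We may assume $\delta\le1$, since the bound is otherwise trivial.

\smallskip\noindent\emph{Step 1: the statistic is accurate.}
Fix $g\in\Gcal$. The variables $Z_x(g)$, $x\in D_T$, are independent. They have mean $e_x(g)$ by \eqref{eq:pair}, and second moment at most $T^{1/4}$. Order them by the time of the second visit to $x$. Kolmogorov's maximal inequality gives
\[
\Pbb\Big[\max_{t\le T}\Big|\sum_{x\in D_t}\big(Z_x(g)-e_x(g)\big)\Big|>T^{3/4}\Big]\le\frac{T\cdot T^{1/4}}{T^{3/2}}=T^{-1/4}.
\]
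By a union bound over $\Gcal$, with probability at least $1-T^{-1/8}$,
\begin{equation}\label{eq:U}
T^{3/4}+\min_{g\in\Gcal}\sum_{x\in D_t}e_x(g)\le U_t\le\delta T\qquad\text{for all }t\le T.
\end{equation}
The number of test rounds has mean at most $2T^{3/4}$. By Markov's inequality, it is at most $T^{7/8}$ with probability at least $1-2T^{-1/8}$.

From now on, condition on the marks, the actions $a_x$ and the rewards of the test rounds, and suppose that both events hold. This fixes the set $I$ of the remaining rounds and all of their labels. It does not change the law of the reward vectors on $I$ or of the randomness of $\EXP$. So Lemma~\ref{lem:label} applies, once we count the labels and choose the actions $b_t$.

\smallskip\noindent\emph{Step 2: there are few labels.}
Since $U_t\ge T^{3/4}$, a pooled round has $N_t\le1+T^{1/16}$. Hence there are at most $2T^{1/16}|\Pcal|\le2\sqrt T$ pooled labels. Since $U_t\le\delta T$, a personal round has $N_t>\delta^{-1/4}$, and at most $\delta^{1/4}T$ contexts occur this often. The number $L$ of labels therefore satisfies
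\[
L+\sqrt T\le\delta^{1/4}T+3\sqrt T\le2\delta^{1/4}T .
\]

\smallskip\noindent\emph{Step 3: one action per label is enough.}
On a personal round, let $b_t$ be the first optimal action for $x_t$. Its gap is $0$.

Let $I_n$ be the set of pooled rounds with $N_t=n$. The contexts of these rounds are distinct. We claim that whenever $I_n\ne\emptyset$, some $g_n\in\Gcal$ has
\begin{equation}\label{eq:level}
\sum_{t\in I_n}e_{x_t}(g_n)\le T\min\{\delta,(n-1)^{-4}\},
\end{equation}
where the minimum is read as $\delta$ for $n=1$. For $n=1$, this follows from the definition of $\delta$. For $n\ge2$, let $s=\max I_n$. All the contexts of $I_n$ lie in $D_s$, so by \eqref{eq:U} some model has total error at most $U_s$ on them. Now $U_s\le\delta T$ by \eqref{eq:U}, and $U_s\le T(n-1)^{-4}$ because round $s$ is pooled. This proves the claim.

For $t\in I_n$ take $b_t=\pi_{g_n}(x_t)$, which depends only on the label of $t$. Apply \eqref{eq:greedy}, then Cauchy--Schwarz on each $I_n$ with $|I_n|\le T$, and then \eqref{eq:level}:
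\[
\sum_{t\in I}\Delta(b_t,x_t)\le2\sqrt K\,T\Big(\sqrt\delta+\sum_{j\ge1}\min\{\sqrt\delta,j^{-2}\}\Big)\le6\sqrt K\,\delta^{1/4}T .
\]
Here the sum over $j$ was bounded by $\int_0^\infty\min\{\sqrt\delta,u^{-2}\}\,du=2\delta^{1/4}$.

\smallskip
Finally, apply Lemma~\ref{lem:label} and add the test rounds. Outside a further event of probability at most $T^{-1/4}$,
\[
\sum_{t=1}^T\Delta(\hat a_t,x_t)\le6\sqrt K\,\delta^{1/4}T+2\sqrt{2K\ln K}\,\delta^{1/8}T+2T^{7/8}\le9K\delta^{1/8}T,
\]
using $2\ln K\le K$ and $T^{-1/8}\le\sqrt\delta\le1$. The three failure probabilities sum to at most $4T^{-1/8}$.
\end{proof}

To define the full rule, let $\Gcal_k$ be the set of all models for $\Pcal_k$ whose values are multiples of $2^{-k}$. These finite sets increase strictly with $k$, and $|\Pcal_k|\le|\Gcal_k|$. In period $i$, of length $T=4^i$, run Algorithm~\ref{alg} with $\Pcal_{k(i)}$ and $\Gcal_{k(i)}$, where $k(i)$ is the largest $k$ such that $|\Gcal_k|\le T^{1/8}$. In the finitely many periods with no such $k$, play a fixed action. Note that $k(i)\to\infty$ and that the rule does not depend on the law of $\Xbb$.

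\begin{theorem}\label{thm:finite}
If $2\le|\Acal|<\infty$, then $\Ccal=\Ccal_2$ and this rule is optimistically universal.
\end{theorem}

\begin{proof}
Let $\Xbb\in\Ccal_2$, fix a reward mechanism, and let $\delta_i$ be the value of $\delta$ in period $i$. Apply Proposition~\ref{prop:period} conditionally on $\Xbb$. By the Borel--Cantelli lemma, almost surely $R_i\le9K\delta_i^{1/8}4^i$ for all large $i$. By Lemma~\ref{lem:periods}, it suffices to show that $\delta_i\to0$ almost surely.

Fix $j\ge1$, and let $h(x)$ be the vector $\bar r(\cdot,x)$ rounded down to multiples of $2^{-j}$. Lemmas~\ref{lem:nu} and~\ref{lem:dense} give a model $g\in\bigcup_k\Gcal_k$ such that $B=\{x:g(\cdot,x)\ne h(x)\}$ has $\nu(B)\le2^{-j}$. Then $e_x(g)\le4^{-j}+\ind[x\in B]$ for every $x$. For large $i$ we have $g\in\Gcal_{k(i)}$, and so, with $T=4^i$,
\[
\delta_i\le3T^{-1/4}+4^{-j}+\frac{|B\cap S_{2T}|}T .
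\]
Thus $\E[\limsup_i\delta_i]\le4^{-j}+2\cdot2^{-j}$. Letting $j\to\infty$ shows that $\delta_i\to0$ almost surely. The rule is therefore universally consistent under every process in $\Ccal_2$, and we saw above that $\Ccal\subset\Ccal_2$.
\end{proof}

\section{Countably infinite action space}\label{sec:countable}

Write $\Acal=\{a_1,a_2,\dots\}$. In period $i$, the rule runs labeled $\EXP$ with horizon $T=4^i$ on the actions $a_1,\dots,a_{i+1}$. The label of a round is the cell of $\Pcal_i$ that contains its context.

\begin{theorem}\label{thm:countable}
If $\Acal$ is countably infinite, then $\Ccal=\Ccal_1$ and this rule is optimistically universal.
\end{theorem}

\begin{proof}
Let $\Xbb\in\Ccal_1$, and fix a reward mechanism and $\epsilon>0$. Let $h(x)$ be the first action $a$ with $\Delta(a,x)\le\epsilon$. This map is measurable, so Lemma~\ref{lem:dense} gives a step function $\pi:\Xcal\to\Acal$ such that $B=\{\pi\ne h\}$ has $\mu(B)\le\epsilon$. For large $i$, the policy $\pi$ is constant on the cells of $\Pcal_i$ and takes its values among $a_1,\dots,a_{i+1}$. Apply Lemma~\ref{lem:label} conditionally on $\Xbb$, with $T=4^i$, $L=2^i$ and $b_t=\pi(X_t)$. By the Borel--Cantelli lemma, almost surely, for all large $i$,
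\[
R_i\le\epsilon T+V_{2T}(B)+2\sqrt{2(i+1)\ln(i+1)}\;T^{3/4}+T^{7/8}.
\]
Hence $\E[\limsup_iR_i/4^i]\le3\epsilon$. As $\epsilon$ is arbitrary, Lemma~\ref{lem:periods} shows that the rule is universally consistent under $\Xbb$.

Conversely, let $\Xbb\in\Ccal$ and $A_k\downarrow\emptyset$. Choose $m_1<m_2<\cdots$ so that \eqref{eq:trunc} holds with $m=m_k$ and $Y_T=V_T(A_k)/T$. Since $\Acal$ is infinite, Lemma~\ref{lem:hidden} applies to these integers and the sets $B_i=A_i\setminus A_{i+1}$. If $T\le m_k$ and $i\ge k$, then $V_T(B_i)\le m_i$. So $V_T(A_k)=\sum_{i\ge k}V_T(B_i)\le W_T$ for all $T\le m_k$, and
\[
\mu(A_k)\le\frac1k+\E\Big[\sup_{T\ge k}\frac{W_T}T\Big].
\]
The right side tends to $0$ by Lemma~\ref{lem:hidden} and bounded convergence. Thus $\Xbb\in\Ccal_1$.
\end{proof}

\section{Uncountable action space}\label{sec:uncountable}

As in \cite[Theorem~6.2]{bhj}, we reward a single action that the learner never finds.

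\begin{theorem}\label{thm:uncountable}
If $\Acal$ is uncountable, then $\Ccal=\emptyset$. In particular, every rule is vacuously optimistically universal.
\end{theorem}

\begin{proof}
Fix a process and a rule, and let $a_t^0$ be the action that the rule takes at time $t$ when all rewards are $0$. The law of each $a_t^0$ has at most countably many atoms, so some $a^*\in\Acal$ is an atom of none of these laws. Almost surely, $a_t^0\ne a^*$ for every $t$. Now let action $a$ earn $\ind[a=a^*]$ at every context. By induction on $t$, almost surely the rule plays $a_t^0$ and earns $0$ at all times. The constant policy $a^*$ earns $1$ at all times, so the rule is not universally consistent.
\end{proof}

Theorems~\ref{thm:finite}, \ref{thm:countable} and~\ref{thm:uncountable} together prove Theorem~\ref{thm:main}.

\end{document}
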